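\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\rmax}{r_{\max}}

\begin{document}

\title{A Short Proof of Bounded Regret for Combinatorial Satisficing
Bandits via Posterior Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study SAT-CTS, the policy of \"Ozy{\i}ld{\i}r{\i}m, Yayc{\i}, Akturk,
and Tekin for multi-user mmWave beam and rate adaptation. Their main theorem
bounds its expected satisficing regret by a constant when the throughput
target is realizable. The hard step, a logarithmic bound for combinatorial
Thompson sampling, is imported there from a chain of earlier analyses. We
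prove the whole theorem, including this step, from four short lemmas and with
smaller constants. One concavity inequality for the Beta density supplies all
the posterior estimates, and a one-sided comparison of posterior odds replaces
the waiting-time analysis. The only results quoted are the inequalities of
Hoeffding, Jensen, and Markov. The same lemmas give the $O((\log T)^2)$ bound
for non-realizable targets and cover the variant that retains its posterior.
\end{abstract}

\section{Introduction}

A millimeter-wave (mmWave) network must choose a beam and a data rate for each
user, often with no information beyond the ACK/NACK bits of earlier
transmissions. This is a combinatorial semi-bandit problem. When the operator
only requires the average throughput to reach a target $\tau_r$, performance
is measured by the cumulative shortfall from that target, called the
satisficing regret.

\"Ozy{\i}ld{\i}r{\i}m et al.\ \cite{sat} proposed SAT-CTS for this problem.
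It plays an assignment that appears to meet the target whenever there is one.
Otherwise it runs combinatorial Thompson sampling (CTS) for a phase whose
length doubles each time. Their main theorem states that the expected
satisficing regret is bounded independently of the horizon if some assignment
exceeds the target. The proof uses sixteen lemmas. Most of the difficulty lies
in one of them \cite[Lemma~13]{sat}, which says that CTS makes $O(\log L)$
suboptimal plays in $L$ slots and rests on \cite{wang,perrault}.

We give a short proof that includes this bound. The obstacle is that CTS may
underestimate the optimal assignment and so fail to collect the data that
would correct the error. Two observations deal with it.

First, suppose that every assignment has a low sampled throughput, and let $Z$
be the set of optimal base arms whose samples are too small. Had these samples
all been large enough, \emph{at least one} arm of $Z$ would have been played.
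This suffices, because one such play changes the vector of play counts on $Z$,
and that vector never returns to an earlier value. The expected number of such
slots is therefore bounded by a product of single-arm sums of posterior odds
(Lemma~\ref{lem:low}).

Second, up to a factor $n+1$, the Beta density at the true mean is the
probability of the observed number of successes in $n$ trials. Together with
the log-concavity of that density, this bounds the expected odds for all $n$
at once (Lemma~\ref{lem:beta}).

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem}
sets up the model. Section~\ref{sec:main} states the bounds and compares their
constants with those of \cite{sat}. Section~\ref{sec:proof} contains the
complete proof of the main theorem, and Section~\ref{sec:conclusion}
concludes. The appendices treat non-realizable targets and the retain variant.

\section{Related Work}\label{sec:related}

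For ordinary bandits, Michel et al.\ \cite{michel} obtain constant satisficing
regret by playing an arm whose empirical mean meets the target and exploring
when there is none. Feng et al.\ \cite{feng} run a regret minimizer in phases
of geometrically growing length. SAT-CTS \cite{sat} brings these ideas to
semi-bandits. Our count of bad empirical-mean plays and our final sum over
phases are those of \cite{sat}. The only change there is that one count serves
both gates of the algorithm.

For Thompson sampling with one arm per slot, Agrawal and Goyal
\cite[Lemma~1]{ag} compare the probabilities of suboptimal and optimal plays
through the posterior odds of the optimal arm; see also \cite[Ch.~36]{ls}.
Inequality \eqref{eq:odds} below is a multi-arm form of their comparison.
Their bound on the expected odds \cite[Lemma~4]{ag} separates small from large
sample sizes, splits the latter case into four ranges, and uses sharp
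estimates of partial binomial sums. Lemma~\ref{lem:beta} replaces that
computation.

For CTS, Wang and Chen \cite{wang} introduced the sum over subsets $Z$ of the
optimal assignment. They show that there is a set $Z$ that is played \emph{in
full} once its samples are close to their means, and then bound the waiting
times between such plays using two-sided single-arm estimates. Perrault et
al.\ \cite{perrault} corrected this argument by bounding a supremum of inverse
probabilities with a sum over count vectors, which factors across arms. We
keep the sums over subsets and count vectors and dispense with the steps
around them, as Table~\ref{tab:compare} shows. To do so we use the
monotonicity of throughput in the success probabilities, whereas
\cite{wang,perrault} also allow non-monotone rewards.

The constant term in these bounds is exponential in the size of an assignment,
and for CTS this is unavoidable in general \cite{wang,zc21}. Zhang and Combes
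\cite{zc24} and Jin et al.\ \cite{jin} remove it by changing the sampler, so
their results do not apply to SAT-CTS.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{@{}lcc@{}}
\toprule
Ingredient & \cite{sat} with \cite{wang,perrault} & This paper\\
\midrule
Confidence event for the LCB gate & yes & no\\
Concentration of empirical means inside a CTS phase & yes & no\\
Case analysis in the single-arm Beta estimate & yes & no\\
Existence of an optimal subset that is played in full & yes & no\\
Waiting times and suprema of inverse probabilities & yes & no\\
Sums over subsets, count vectors, and phases & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{sat}. There are $M$ users and a finite set $\cA$ of
base arms. A base arm $i$ specifies a user, a base station, a beam, and a rate
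$r_i\in(0,\rmax]$, and has an unknown success probability $\psi_i\in[0,1]$. An
assignment consists of one base arm per user, subject to the RF-chain limits
of the base stations. We only use that the set $\cS$ of assignments is a
family of $M$-element subsets of $\cA$. To avoid a trivial case, let
$|\cS|\ge2$. For $\theta\in[0,1]^{\cA}$, put
\[
g(s;\theta):=\frac1M\sum_{i\in s}r_i\theta_i,\qquad
g(s):=g(s;\psi),\qquad g^\star:=\max_{s\in\cS}g(s).
\]

In slot $t$ the learner plays $S_t\in\cS$ and sees one ACK/NACK bit for each
$i\in S_t$. For a target $\tau_r>0$, the satisficing and standard regrets are
\[
R^S(T):=\sum_{t=1}^T[\tau_r-g(S_t)]_+,\qquad
R^{\mathrm{std}}(T):=\sum_{t=1}^T\bigl(g^\star-g(S_t)\bigr).
\]

\section{SAT-CTS and Its Guarantees}\label{sec:main}

\subsection{Algorithm Description}

Let $n_i(t)$ be the number of plays of arm $i$ before slot $t$. Let
$\hat\psi_i(t)$ be its empirical success rate over these plays, and let
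$\underline\psi_i(t):=[\hat\psi_i(t)-\sqrt{3\log t/(2n_i(t))}]_+$ be its lower
confidence bound (LCB). Both are zero if $n_i(t)=0$. SAT-CTS \cite{sat}
repeatedly executes the first applicable rule below.
\begin{enumerate}
\item \emph{LCB gate.} If $\max_s g(s;\underline\psi(t))\ge\tau_r$, play a
maximizer for one slot.
\item \emph{MEAN gate.} If $\max_s g(s;\hat\psi(t))\ge\tau_r$, play a
maximizer for one slot.
\item \emph{CTS phase.} Run a fresh instance of CTS for $2^j$ slots, where
$j=1,2,\ldots$ numbers the phases.
\end{enumerate}
In each slot, CTS draws independent samples
$\theta_i(t)\sim\mathrm{Beta}(k+1,n-k+1)$, where arm $i$ has had $k$ successes
in $n$ plays within the current instance. It then plays a maximizer of
$g(s;\theta(t))$. Observations from all slots enter $\hat\psi$. The decisions
do not depend on $T$, so we let the algorithm run forever.

\subsection{Main Regret Bounds and Their Discussion}

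\subsubsection{Notation}
Let $s^\star$ be an optimal assignment. Put $\Delta_s:=g^\star-g(s)$,
$\Delta_{\min}:=\min_{s\ne s^\star}\Delta_s$,
$\Delta_{\max}:=\max_s\Delta_s$, and
\[
\Delta_i:=\min\{\Delta_s: i\in s,\ s\ne s^\star\},\qquad
\Delta_i^{\mathrm{bad}}:=\min\{\tau_r-g(s): i\in s,\ g(s)<\tau_r\}.
\]
We use $\min\varnothing=\infty$ and $1/\infty=0$. Fix any $\delta$ with
$0<\delta\le\Delta_{\min}/(2\rmax)$, so that $\delta\le1/2$. Set
$\delta_i:=\Delta_i/\rmax-\delta\ge\delta$ and
\[
C_1:=\sum_{i\in\cA}\frac4{\delta_i^2},\qquad
U:=\Bigl(1+\frac7{\delta^3}\Bigr)^M-1,\qquad
C_0:=|\cA|+C_1+U,\qquad
b_j:=C_1\,j\log2+C_0.
\]

\subsubsection{Assumptions}
The following assumptions of \cite{sat} are in force throughout.

\begin{assumption}[Independent outcomes]
The outcomes of arm $i$ are $\mathrm{Bernoulli}(\psi_i)$, independently over
slots and arms.
\end{assumption}

\begin{assumption}[Unique optimum]
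$\Delta_{\min}>0$.
\end{assumption}

\subsubsection{Realizable target}

\begin{theorem}\label{thm:main}
Let $\tau_r<g^\star$ and $\kappa:=(g^\star-\tau_r)^2/\rmax^2$. For every $T$,
SAT-CTS satisfies
\[
\E[R^S(T)]\le R_{\mathrm{MEAN}}+R_{\mathrm{CTS}}<\infty,
\]
where
\begin{equation}\label{eq:constants}
R_{\mathrm{MEAN}}:=\tau_r\sum_{i\in\cA}
\frac{r_i^2}{2(\Delta_i^{\mathrm{bad}})^2},\qquad
R_{\mathrm{CTS}}:=\tau_r\Biggl[b_1+\sum_{j\ge1}b_{j+1}
\Biggl(\frac{2b_j}{2^j}+\frac{Me^{-2^j\kappa}}{1-e^{-2\kappa}}\Biggr)\Biggr].
\end{equation}
\end{theorem}

This implies \cite[Theorem~1]{sat} with its stated constants. The bound there
has an additional term $R_{\mathrm{conf}}=\pi^2|\cA|\tau_r/6$. Otherwise it is
\eqref{eq:constants} with $C_1,C_0$ replaced by
\[
\hat C_1=\sum_{i\in\cA}\frac8{(\Delta_i/\rmax-2\lambda\varepsilon)^2},\qquad
\hat C_0=\frac{|\cA|M^2}{\varepsilon^2}+4|\cA|
+\frac{17}{\varepsilon^2}
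\Bigl[\Bigl(1+\frac{c_{\mathrm{post}}}{\varepsilon^4}\Bigr)^M-1\Bigr].
\]
Here $\lambda:=M+2/M\ge3$, the parameter $\varepsilon$ satisfies
$0<\lambda\varepsilon<\Delta_{\min}/(2\rmax)$, and $c_{\mathrm{post}}$ is an
unspecified universal constant, which we may take to be at least
$1/16$.\footnote{Its role in \cite{sat,perrault} requires this. The quantity
$c_{\mathrm{post}}\varepsilon^{-4}$ must bound the mean waiting time
$1/\Pp(|\theta-\psi|\le\varepsilon)-1$ of an unobserved arm, whose sample
$\theta$ is uniform. Take $\psi=1$ and let $\varepsilon\uparrow1/2$.}
Choose $\delta=3\varepsilon$. Then $C_1\le\hat C_1/2$. Moreover,
$C_1\le|\cA|/\varepsilon^2$ and
$7/\delta^3\le7/(2\delta^4)<1/(16\varepsilon^4)$, so $C_0\le\hat C_0$. The
implication follows because \eqref{eq:constants} increases with $C_1$ and
$C_0$.

\subsubsection{Non-realizable target}
We also recover \cite[Theorem~2]{sat}. The proof is in
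Appendix~\ref{app:nr}.

\begin{theorem}\label{thm:nr}
If $\tau_r>g^\star$, then SAT-CTS satisfies
\[
\E[R^{\mathrm{std}}(T)]\le\Delta_{\max}\Biggl(
\sum_{i\in\cA}\frac{r_i^2}{2(\tau_r-g^\star)^2}
+\sum_{1\le j\le\log_2(T+1)}b_j\Biggr)=O\bigl((\log T)^2\bigr).
\]
\end{theorem}

\section{Realizable Satisficing Regret Analysis}\label{sec:proof}

As usual \cite[Sec.~4.6]{ls}, we draw the outcomes in advance as a table with
independent rows. Row $i$ is an i.i.d.\ $\mathrm{Bernoulli}(\psi_i)$ sequence,
and the $n$th play of arm $i$ reveals its $n$th entry. Let $\hat\psi_{i,n}$ be
the mean of the first $n\ge1$ entries. Hoeffding's inequality \cite{hoeffding}
states that, for $\eta>0$, each of the events $\hat\psi_{i,n}\ge\psi_i+\eta$
and $\hat\psi_{i,n}\le\psi_i-\eta$ has probability at most $e^{-2n\eta^2}$.

\subsection{Technical Lemma}

The following lemma contains all that we need about Beta posteriors.

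\begin{lemma}\label{lem:beta}
Let $n\ge0$, $\psi\in[0,1]$, $\eta>0$, and $K\sim\mathrm{Bin}(n,\psi)$. Let
$F_k$ be the distribution function of $\mathrm{Beta}(k+1,n-k+1)$. Then
\[
\text{\rm(a)}\quad\E\bigl[1-F_K(\psi+\eta)\bigr]\le e^{-n\eta^2/4},
\qquad\qquad
\text{\rm(b)}\quad\E\Bigl[\frac{F_K(\psi-\eta)}{1-F_K(\psi-\eta)}\Bigr]
\le\frac{e^{-n\eta^2/6}}{\eta}.
\]
\end{lemma}

\begin{proof}
Put $x:=\psi-\eta$. By exchanging successes and failures, it suffices for (a)
to show $\E[F_K(x)]\le e^{-n\eta^2/4}$. This bound and (b) are trivial if
$x\le0$, so let $x>0$. The density of $F_k$ is
$f_k(u)=(n+1)\binom nk u^k(1-u)^{n-k}$. Hence
\begin{equation}\label{eq:identity}
\Pp(K=k)=\frac{f_k(\psi)}{n+1},\qquad
\sum_{k=0}^n\frac{f_k(v)}{n+1}=1\quad(0\le v\le1).
\end{equation}

Since $(\log f_k)''(u)=-k/u^2-(n-k)/(1-u)^2\le-n$, the function
$\log f_k(u)+nu^2/2$ is concave on $(0,1)$. Let $0<u\le x\le v\le\psi$. The
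points $v$ and $u+\psi-v$ lie between $u$ and $\psi$ and have the same sum.
Their sum of squares is smaller by $2(v-u)(\psi-v)$. Concavity, with
continuity if $\psi=1$, therefore gives
\[
f_k(\psi)f_k(u)\,e^{n(v-u)(\psi-v)}\le f_k(v)f_k(u+\psi-v).
\]
Bound $v-u$ below by $v-x$ and integrate over $u\in(0,x]$. The last factor
integrates to at most one, so
\begin{equation}\label{eq:key}
f_k(\psi)F_k(x)\,e^{n(v-x)(\psi-v)}\le f_k(v)\qquad(x\le v\le\psi).
\end{equation}

For (a), take $v=\psi-\eta/2$ in \eqref{eq:key}, sum over $k$, and use
\eqref{eq:identity}.

For (b), integrate \eqref{eq:key} over $v\in[x,\psi]$. The mean of
$(v-x)(\psi-v)$ on this interval is $\eta^2/6$, so Jensen's inequality gives
\[
f_k(\psi)F_k(x)\,\eta\,e^{n\eta^2/6}\le1-F_k(x).
\]
By \eqref{eq:identity}, each of the $n+1$ values of $K$ thus contributes at
most $e^{-n\eta^2/6}/((n+1)\eta)$ to the expectation in (b).
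\end{proof}

\subsection{Regret Decomposition}

Let $B_{\mathrm{gate}}$ be the total number of slots in which a gate plays an
assignment with $g(S_t)<\tau_r$. Let $N_j$ be the number of slots of phase $j$
with $S_t\ne s^\star$, which is zero if that phase never starts. A slot costs
at most $\tau_r$, and $s^\star$ costs nothing when $\tau_r<g^\star$. Thus
\begin{equation}\label{eq:decomp}
R^S(T)\le\tau_r\Bigl(B_{\mathrm{gate}}+\sum_{j\ge1}N_j\Bigr).
\end{equation}

\subsection{Bounding $\E[B_{\mathrm{gate}}]$}

The next lemma handles both gates and holds for every target.

\begin{lemma}\label{lem:gate}
$\E[B_{\mathrm{gate}}]\le
\sum_{i\in\cA}r_i^2/\bigl(2(\Delta_i^{\mathrm{bad}})^2\bigr)$.
\end{lemma}

\begin{proof}
Since $\underline\psi(t)\le\hat\psi(t)$, either gate ensures
$g(S_t;\hat\psi(t))\ge\tau_r$. If $g(S_t)<\tau_r$, then some $i\in S_t$
satisfies
\[
r_i\bigl(\hat\psi_i(t)-\psi_i\bigr)\ge\tau_r-g(S_t)
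\ge\Delta_i^{\mathrm{bad}}>0.
\]
In particular, $n_i(t)\ge1$. Charge the slot to the pair $(i,n_i(t))$. No pair
is charged twice, because playing $i$ increases its count. By Hoeffding's
inequality, the expected number of charges to arm $i$ is at most
$\sum_{n\ge1}e^{-2n(\Delta_i^{\mathrm{bad}}/r_i)^2}
\le r_i^2/(2(\Delta_i^{\mathrm{bad}})^2)$.
\end{proof}

\subsection{CTS-Phase Analysis}\label{sec:cts}

Consider one fresh CTS instance on slots $1,\ldots,L$. In this subsection, the
table and the counts $n_i(t)$ belong to that instance. Let $F_{i,n}$ be the
posterior distribution function determined by the first $n$ entries of row
$i$. Let $\cF_t$ be generated by the \emph{whole} table and by all samples and
plays before slot $t$. Given $\cF_t$, the samples $\theta_i(t)$ are
independent, with distribution functions $F_{i,n_i(t)}$.

Put $y:=g^\star-\rmax\delta$. Call slot $t$
\begin{itemize}
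\item \emph{high} if $\theta_i(t)>\psi_i+\delta_i$ for some $i\in S_t$;
\item \emph{low} if $g(s;\theta(t))\le y$ for all $s\in\cS$.
\end{itemize}
Every slot with $S_t\ne s^\star$ is high or low. Indeed, each $i\in S_t$ has
$\rmax\delta_i\le\Delta_{S_t}-\rmax\delta$. So if the slot is not high, then
\[
\max_s g(s;\theta(t))=g(S_t;\theta(t))
\le g(S_t)+\Delta_{S_t}-\rmax\delta=y.
\]

We first count the high slots.

\begin{lemma}\label{lem:high}
The expected number of high slots is at most $|\cA|+C_1(1+\log L)$.
\end{lemma}

\begin{proof}
Fix an arm $i$ with $\delta_i<\infty$ and an integer $n\ge0$. Consider the
slots with $i\in S_t$, $n_i(t)=n$, and $\theta_i(t)>\psi_i+\delta_i$. There is
at most one. By Lemma~\ref{lem:beta}(a), any given slot qualifies with
probability at most $\E[1-F_{i,n}(\psi_i+\delta_i)]\le e^{-n\delta_i^2/4}$.
Arm $i$ therefore contributes at most
\begin{equation}\label{eq:sum}
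\sum_{n\ge0}\min\bigl\{1,Le^{-n\delta_i^2/4}\bigr\}
\le1+\int_0^\infty\min\bigl\{1,Le^{-z\delta_i^2/4}\bigr\}\,dz
=1+\frac{4(1+\log L)}{\delta_i^2}.
\end{equation}
Summing over $i$ proves the claim.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:low}
The expected number of low slots is at most $U$.
\end{lemma}

\begin{proof}
Say that arm $i$ \emph{undershoots} if $\theta_i(t)\le\psi_i-\delta$. After
$n$ observations, its odds of undershooting are
\[
w_{i,n}:=\frac{F_{i,n}(\psi_i-\delta)}{1-F_{i,n}(\psi_i-\delta)}.
\]
They depend only on row $i$. By Lemma~\ref{lem:beta}(b),
$\sum_{n\ge0}\E[w_{i,n}]\le\delta^{-1}(1+6/\delta^2)\le7/\delta^3$.

If no arm of $s^\star$ undershoots, then $g(s^\star;\theta(t))>y$ and the slot
is not low. For nonempty $Z\subseteq s^\star$, let $D_{t,Z}$ be the event that
slot $t$ is low and $Z$ is exactly the set of undershooting arms of $s^\star$.
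Let $H$ be the event that no arm of $s^\star\setminus Z$ undershoots and that
$g(s;\theta(t))\le y$ for every $s$ disjoint from $Z$. Then
\begin{align*}
D_{t,Z}&\subseteq H\cap\{\text{every arm of $Z$ undershoots}\},\\
\{S_t\cap Z\ne\varnothing\}&\supseteq H\cap\{\text{no arm of $Z$ undershoots}\}.
\end{align*}
The second inclusion holds because, on its right side, $s^\star$ has sampled
throughput above $y$ and so beats every assignment disjoint from $Z$.

The event $H$ involves only samples outside $Z$. Given $\cF_t$, the
probability of the first right side is therefore
$\prod_{i\in Z}w_{i,n_i(t)}$ times that of the second. Hence
\begin{equation}\label{eq:odds}
\Pp(D_{t,Z}\mid\cF_t)\le
\Pp(S_t\cap Z\ne\varnothing\mid\cF_t)\prod_{i\in Z}w_{i,n_i(t)}.
\end{equation}

Whenever $S_t$ meets $Z$, a coordinate of the count vector
$(n_i(t))_{i\in Z}$ increases. Each vector in $\{0,1,\ldots\}^Z$ thus occurs
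in at most one such slot. Since the product in \eqref{eq:odds} is
$\cF_t$-measurable,
\begin{align*}
\sum_t\Pp(D_{t,Z})
&\le\E\Biggl[\sum_t\mathbf 1\{S_t\cap Z\ne\varnothing\}
\prod_{i\in Z}w_{i,n_i(t)}\Biggr]\\
&\le\E\Biggl[\sum_{(n_i)\in\{0,1,\ldots\}^Z}\ \prod_{i\in Z}w_{i,n_i}\Biggr]
=\prod_{i\in Z}\sum_{n\ge0}\E[w_{i,n}]
\le\Bigl(\frac7{\delta^3}\Bigr)^{|Z|}.
\end{align*}
The equality uses the independence of the rows. Summing over nonempty
$Z\subseteq s^\star$ gives $(1+7/\delta^3)^M-1=U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $p_j$ be the probability that phase $j$ starts. Conditionally on starting,
it is a fresh CTS instance of length $2^j$. Lemmas~\ref{lem:high}
and~\ref{lem:low} give
\begin{equation}\label{eq:phase}
\E[N_j]\le p_jb_j\le b_j.
\end{equation}

Suppose that phase $j+1$ starts in slot $t$ and that $N_j\le2^{j-1}$. Then
every arm of $s^\star$ has been played at least $2^{j-1}$ times. The MEAN gate
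has just failed, so $g(s^\star;\hat\psi(t))<\tau_r$. Thus, in the table of the
whole run,
\[
\hat\psi_{i,n}<\psi_i-(g^\star-\tau_r)/\rmax
\qquad\text{for some $i\in s^\star$ and $n\ge2^{j-1}$.}
\]
Apply Hoeffding's inequality to these events and Markov's inequality to
$\{N_j>2^{j-1}\}$. This yields
\begin{equation}\label{eq:start}
p_{j+1}\le\frac{2\E[N_j]}{2^j}+M\sum_{n\ge2^{j-1}}e^{-2n\kappa}
=\frac{2\E[N_j]}{2^j}+\frac{Me^{-2^j\kappa}}{1-e^{-2\kappa}}.
\end{equation}
By \eqref{eq:phase} and \eqref{eq:start},
\[
\tau_r\sum_{j\ge1}\E[N_j]
\le\tau_r\Bigl(b_1+\sum_{j\ge1}b_{j+1}p_{j+1}\Bigr)\le R_{\mathrm{CTS}},
\]
and $R_{\mathrm{CTS}}$ is finite because $b_j=O(j)$. The theorem now follows
from \eqref{eq:decomp} and Lemma~\ref{lem:gate}. \qed

\section{Conclusion and Future Research}\label{sec:conclusion}

The bounded satisficing regret of SAT-CTS follows from one inequality for the
Beta density and the fact that a play never leaves a count vector unchanged.
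The proof uses no structure of $\cS$, and its constant remains exponential in
$M$. It would be useful to know how far the RF-chain structure of the feasible
assignments can reduce this dependence.

\appendices

\section{Standard Regret Analysis for a Non-Realizable Target}\label{app:nr}

\begin{proof}[Proof of Theorem~\ref{thm:nr}]
Every assignment now misses the target. Hence $B_{\mathrm{gate}}$ counts all
gate slots, and Lemma~\ref{lem:gate} applies with
$\Delta_i^{\mathrm{bad}}\ge\tau_r-g^\star$. Phase $j$ cannot start before slot
$2^j-1$, so only phases with $j\le\log_2(T+1)$ matter. The bound
$\E[N_j]\le b_j$ in \eqref{eq:phase} did not use realizability. Each
suboptimal play costs at most $\Delta_{\max}$, which gives the claim.
\end{proof}

\section{The Retain Variant}\label{app:retain}

SAT-CTS (retain) forms its Beta posteriors from all observations so far and
never resets them. Its analysis is left open in \cite{sat}. The proofs above
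extend to it because they never require a phase to begin with zero counts.

\begin{proposition}
SAT-CTS (retain) satisfies $\sup_T\E[R^S(T)]<\infty$ if $\tau_r<g^\star$, and
$\E[R^{\mathrm{std}}(T)]=O(\log T)$ if $\tau_r>g^\star$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:gate} is unchanged. In Section~\ref{sec:cts}, use the table and
counts of the whole run, and restrict all sums to CTS slots. This is allowed
because the event that slot $t$ lies in a given phase belongs to $\cF_t$. The
expected number of low slots in the whole run is then at most $U$. The
expected number of high slots up to time $T$ is at most $|\cA|+C_1(1+\log T)$.
Together with Lemma~\ref{lem:gate}, this settles the case $\tau_r>g^\star$.

Let $\tau_r<g^\star$, and let $h_j$ be the expected number of high slots in
phase $j$. In the proof of Lemma~\ref{lem:high}, the pair $(i,n)$ contributes
at most $\min\{p_j,2^je^{-n\delta_i^2/4}\}$ to $h_j$. If $p_j=0$, then
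$h_j=0$. Otherwise \eqref{eq:sum} with $L=2^j/p_j$ gives
\[
h_j\le p_j\bigl(|\cA|+C_1+C_1\log(2^j/p_j)\bigr)\le p_jb_j+C_1\sqrt{p_j},
\]
since $p\log(1/p)\le\sqrt p$ on $(0,1]$. In particular,
$\E[N_j]\le U+h_j=O(j)$. Inequality \eqref{eq:start} did not use the reset, so
$p_j=O(j2^{-j})$ and hence $\sum_jh_j<\infty$. By \eqref{eq:decomp},
$\E[R^S(T)]\le R_{\mathrm{MEAN}}+\tau_r(U+\sum_jh_j)$ for every $T$.
\end{proof}

\end{document}
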